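\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\ov}{\overline}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\d}{\mathrm{d}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\tot}{tot}
\DeclareMathOperator{\sm}{sm}

\title{Global Convergence and Sharp Regularization Thresholds\\ for Two Layer Nonlinear Regression}
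\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The softmax unit is central to the attention layers of large language models (LLMs), and regression problems built from it serve as simple models of their training. Li, Song, Wang, and Yin studied a two-layer problem whose first layer is a softmax over $n$ entries. Their approximate Newton method needs regularization of constant strength $\lambda$ and a starting point very close to the solution.

In this paper, we remove the condition on the starting point and determine how much regularization is needed. Our algorithm is an approximate Newton method with clipped softmax weights, and it reaches a global minimizer even when the loss has spurious local minima. Under the norm bounds of the earlier work, $\lambda = \Omega(1/n)$ suffices, and this order is optimal. Without any bound on the solution, write $\lambda = 2\Delta/(\kappa \ln^2 n)$, where $\Delta$ is the loss at the origin. For every constant $\kappa<1$, the algorithm takes $O(\log(1/\epsilon))$ iterations, each in input-sparsity time plus $O(d^2)$, where $d$ is the model size. Matrix multiplication time is paid only once. For every constant $\kappa \geq 1$, it finds an $\epsilon$-approximate global minimizer with $\wt{O}((n/\sqrt{\epsilon})^{\lfloor \kappa \rfloor})$ such runs. For non-integer $\kappa$, we show that the exponent of $1/\epsilon$ is optimal, and that time $n^{\lfloor \kappa \rfloor - o(1)}$ is necessary for $\kappa>2$ under the Strong Exponential Time Hypothesis. Under that hypothesis, polynomial-time training is possible for $\lambda = \Omega(1/\ln^2 n)$ and impossible for $\lambda = o(1/\ln^2 n)$.
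\end{abstract}

\section{Introduction}

Large language models (LLMs) are built from attention layers \cite{vsp+17}. An attention layer scores $n$ tokens, turns the scores into a probability vector by a softmax, and averages value vectors with these probabilities. The softmax makes training nonconvex. To study this difficulty in isolation, Deng, Li, and Song proposed the following problem.

\begin{definition}[Softmax regression \cite{dls23}]\label{def:softmax}
For $z \in \R^n$, write $\sm(z) := \langle \exp(z), {\bf 1}_n \rangle^{-1} \exp(z)$. Given $A \in \R^{n \times d}$ and $b \in \R^n$, the task is to minimize $\| \sm(Ax) - b \|_2^2$ over $x \in \R^d$.
\end{definition}

Deng, Song, and Xie \cite{dsx23} placed a ReLU layer before the softmax. Li, Song, Wang, and Yin \cite{lswy23} placed a general smooth layer after it, and their problem is the subject of this paper.

\begin{definition}[Two-layer regression \cite{lswy23}]\label{def:problem}
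Given $A_1 \in \R^{n \times d}$, $A_2 \in \R^{m \times n}$, $b \in \R^m$, $h : \R^m \to \R^m$, and $W = \diag(w)$ with $w \in \R^n$, set
\begin{align*}
L(x) := \frac{1}{2} \| h(A_2 \sm(A_1 x)) - b \|_2^2, \qquad L_{\reg}(x) := \frac{1}{2} \| W A_1 x \|_2^2 .
\end{align*}
The task is to minimize $L_{\tot} := L + L_{\reg}$ over $\R^d$. We call $\wt{x}$ an $\epsilon$-minimizer if $L_{\tot}(\wt{x}) \leq \min_x L_{\tot}(x) + \epsilon$.
\end{definition}

To our knowledge, the best guarantee for this problem is still the main theorem of \cite{lswy23}. Let $R$ bound the norms of the data and of $x$, let $R_h$ bound $h$ and $h'$, and let $L_h$ be their Lipschitz constant. For some $l>0$, that theorem assumes
\begin{align}\label{eq:old}
w_i^2 \geq 12 R_h L_h R (R + R_h) + l/\sigma_{\min}(A_1)^2 \quad \text{and} \quad \| x_0 - x^* \|_2 \leq 0.1\, l / M,
\end{align}
where $x^*$ is the minimizer and $M$ contains the factor $n^3 \exp(6R^2)$. It concludes that an approximate Newton method gets within distance $\epsilon$ of $x^*$ in $O(\log(1/\epsilon))$ iterations. Up to logarithmic factors, each iteration costs input-sparsity time plus $d^\omega$.

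\subsection{Our Motivations and Results}

Both conditions in Eq.~\eqref{eq:old} are restrictive. The second asks for a very accurate solution before the algorithm begins. The first is meant to make $L_{\tot}$ convex. It also keeps the optimal scores bounded, so that for large $n$ the optimal softmax cannot concentrate on any token. This leads to the following question.
\begin{center}
{\it How much regularization is needed to find a global minimizer efficiently from an arbitrary start?}
\end{center}

In the two informal statements below, $R$, $R_h$, $L_h$, $\kappa$, and a bound $\Delta \geq L({\bf 0}_d)$ are constants, $n$ is large, and $w_i^2 \geq \lambda$ for all $i$. Iteration counts hide a logarithmic dependence on $x_0$, $\lambda$, and $\sigma_{\min}(A_1)$.

\begin{theorem}[Informal version of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}]\label{thm:main_informal}
Algorithm~\ref{alg:main} accepts any $x_0 \in \R^d$. It spends $\wt{O}(\nnz(A_1) + d^\omega)$ time once, and then performs one or more runs of $O(\log(1/\epsilon))$ iterations. For an entrywise $h$, an iteration costs $O(\nnz(A_1) + \nnz(A_2) + n + m + d^2)$. With high probability, the following hold.
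\begin{itemize}
\item Part 1. If $\|A_1\|, \|x^*\|_2 \leq R$ and $\lambda \geq C/n$ for a constant $C = C(R,R_h,L_h)$, then one run gives $\| \wt{x} - x^* \|_2 \leq \epsilon$.
\item Part 2. If $\lambda \geq 2\Delta/(\kappa \ln^2 n)$ with $\kappa < 1$, then one run gives $\| \wt{x} - x^* \|_2 \leq \epsilon$. No bound on $\|A_1\|$ or $\|x^*\|_2$ is needed.
\item Part 3. If $\lambda \geq 2\Delta/(\kappa \ln^2 n)$ with $\kappa \geq 1$, then $\wt{O}((n/\sqrt{\epsilon})^{\lfloor \kappa \rfloor})$ runs give an $\epsilon$-minimizer, again without these bounds.
\end{itemize}
\end{theorem}

Each part has a corresponding lower bound.

\begin{theorem}[Informal version of Theorems~\ref{thm:lb_norm}, \ref{thm:lb_query}, and \ref{thm:lb_seth}]\label{thm:lb_informal}
Let $k \geq 1$ be an integer.
\begin{itemize}
\item Part 1. For $\lambda \leq 0.1/n$, there can be several global minimizers, all of bounded norm.
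\item Part 2. For $\kappa > k$, every algorithm needs $\Omega(\epsilon^{-k/2})$ evaluations of $h$. In particular, $\kappa = 1$ is the exact threshold for a logarithmic dependence on $1/\epsilon$.
\item Part 3. For $\kappa > k \geq 2$, the Strong Exponential Time Hypothesis (SETH) implies that time $n^{k - o(1)}$ is needed, even for one fixed entrywise $h$ and $\epsilon = \ln^{-5} n$.
\end{itemize}
\end{theorem}

For $\epsilon = n^{-o(1)}$, a variant of our algorithm attains the exponent $\lfloor \kappa \rfloor$ of Part 3 for every non-integer $\kappa > 3$ (Theorem~\ref{thm:fast}).

The proofs rest on one observation. A softmax entry is large only if its score exceeds the average score by about $\ln n$. Each such entry adds about $\frac{\lambda}{2} \ln^2 n = \Delta/\kappa$ to the regularizer, so a global minimizer has at most $\lfloor \kappa \rfloor$ of them. We therefore clip the softmax weights that appear in the gradient. The clipped gradient has a small Lipschitz constant on all of $\R^d$, which makes the Newton update a global contraction. At a global minimizer, clipping changes only $\lfloor \kappa \rfloor$ coordinates, and we enumerate the possible changes. When $\kappa<1$, there is nothing to enumerate.

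\paragraph{Roadmap.}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} fixes notation and assumptions. Section~\ref{sec:gradient} defines the clipped gradient, whose two key properties are stated in Section~\ref{sec:prop}. Section~\ref{sec:newton} analyzes the Newton update. Section~\ref{sec:main} contains the algorithm and the main theorem, and Section~\ref{sec:conclusion} concludes. The remaining proofs, including those of the lower bounds, are in the appendix.

\section{Related Work}\label{sec:related}

\paragraph{Softmax regression.}
\cite{dls23} proved local convergence for the regularized form of Definition~\ref{def:softmax} when $w_i^2 \geq 100 + l/\sigma_{\min}(A)^2$. They observed that, for such weights, the Hessian of the regularizer approximates the full Hessian. We use the same matrix as a preconditioner, in a range of weights where that approximation can fail. \cite{dsx23} also proved convergence in loss value for a damped Newton method without a close starting point. Their result concerns the ReLU--softmax model and relies on constant weights that make the loss convex. \cite{gsb26} proved global convergence of a preconditioned method for softmax self-attention. That work assumes a statistical model for the data, whereas our data are worst case.

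\paragraph{Attention.}
\cite{vpbp24} showed that a softmax with bounded scores disperses as $n$ grows, and \cite{clpr25} identified $\log n$ as the critical scale of the scores in a model of long-context attention. Our counting argument is an $\ell_2$ version of this known effect, and our contribution is its consequence for training. Fine-grained lower bounds for \emph{evaluating} attention and transformers appear in \cite{as23,ghs+25,sxyy26}. In our problem evaluation is cheap, and the lower bound concerns optimization.

\paragraph{Convergence and global optimization.}
Computing one sketch and reusing it as a preconditioner is standard for least squares \cite{rt08,cw13}. Searching a grid over a few nonconvex directions goes back at least to work on indefinite quadratic programs \cite{v92}. In our setting these directions depend on the unknown solution. Our query lower bound embeds the classical hidden-bump construction \cite{ny83} into the two-layer model, and our SETH lower bound starts from the $k$-orthogonal vectors problem \cite{w05,vw18}.

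\section{Preliminary}\label{sec:prelim}

Section~\ref{sub:def} gives the basic functions and our assumptions. Section~\ref{sub:reg} records what the regularizer implies about minimizers.

\paragraph{Notations.}
We write $[n] := \{1,\dots,n\}$. The all-ones vector, the zero vector, and the standard basis vectors are ${\bf 1}_n$, ${\bf 0}_n$, and $e_i$. On vectors, $\exp(\cdot)$, $\min\{\cdot,\rho\}$, and the product $\circ$ act entrywise. For a matrix, $\|\cdot\|$ is the spectral norm, $\sigma_{\min}(\cdot)$ is the least singular value, and $\nnz(\cdot)$ counts nonzero entries. For $H \succ 0$, we put $\|u\|_H := (u^\top H u)^{1/2}$. The matrix multiplication exponent is $\omega$, and $\wt{O}$ hides polylogarithmic factors. As in \cite{lswy23}, running times of our algorithms count real arithmetic operations, including elementary functions.

\subsection{Definition}\label{sub:def}

\begin{definition}\label{def:basic}
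Let $h'(y) \in \R^{m \times m}$ be the Jacobian of $h$ at $y$. For $x \in \R^d$, define
\begin{align*}
f(x) := & ~ \sm(A_1 x), & c(x) := & ~ h(A_2 f(x)) - b, \\
q(x) := & ~ A_2^\top h'(A_2 f(x))^\top c(x), & s(x) := & ~ q(x) - \langle f(x), q(x) \rangle {\bf 1}_n .
\end{align*}
\end{definition}

The next assumption is in force throughout the paper.

\begin{assumption}\label{ass:main}
We are given positive numbers $\lambda, R, R_h, L_h, \Delta$ with these properties.
\begin{itemize}
\item $A_1$ has rank $d$, and $w_i^2 \geq \lambda$ for all $i \in [n]$.
\item $\|b\|_2 \leq R$, and every column of $A_2$ has $\ell_2$ norm at most $R$.
\item $\|h'(y)\| \leq L_h$ and $\|h'(y) - h'(y')\| \leq L_h \|y - y'\|_2$ for all $y,y' \in \R^m$.
\item $\|h(A_2 f(x))\|_2 \leq R_h$ for all $x \in \R^d$.
\item $L({\bf 0}_d) \leq \Delta$.
\end{itemize}
We set
\begin{align*}
G := R L_h (R + R_h), \qquad S := R^2 L_h (L_h + R + R_h), \qquad \Gamma := 3G + 2S .
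\end{align*}
\end{assumption}

The last two items only name constants, since one can take $R_h = \|h({\bf 0}_m)\|_2 + R L_h$ and $\Delta = \frac12 (R+R_h)^2$. The column bound is weaker than the bound $\|A_2\| \leq R$ in \cite{lswy23}. We do not require $h$ to act entrywise, so it may contain further smooth layers. We write $\mathcal{T}_h$ for the time to compute $h(y)$ and one product $h'(y)^\top v$. For an entrywise activation, $\mathcal{T}_h = O(m)$.

\subsection{Regularization}\label{sub:reg}

Let $H := A_1^\top W^2 A_1 \succ 0$, so that $L_{\reg}(x) = \frac12 \|x\|_H^2$.

\begin{lemma}\label{lem:reg}
The following statements hold.
\begin{itemize}
\item Part 1. $\|A_1 u\|_2 \leq \|u\|_H/\sqrt{\lambda}$ and $\|H^{-1} A_1^\top v\|_H \leq \|v\|_2/\sqrt{\lambda}$ for all $u \in \R^d$ and $v \in \R^n$.
\item Part 2. $L_{\tot}$ has a global minimizer. Every global minimizer $x^*$ satisfies $\|x^*\|_H \leq \sqrt{2\Delta}$ and $\|A_1 x^*\|_2 \leq \sqrt{2\Delta/\lambda}$.
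\end{itemize}
\end{lemma}
\begin{proof}
{\bf Proof of Part 1.} From $H \succeq \lambda A_1^\top A_1$ we get $\|A_1 H^{-1/2}\| = \|H^{-1/2} A_1^\top\| \leq 1/\sqrt{\lambda}$.

{\bf Proof of Part 2.} Since $L \geq 0$ and $H \succ 0$, the continuous function $L_{\tot}$ is coercive and attains its minimum. Moreover, $\frac12 \|x^*\|_H^2 \leq L_{\tot}(x^*) \leq L_{\tot}({\bf 0}_d) \leq \Delta$. Part 1 gives the last bound.
\end{proof}

\section{Gradient and Clipped Gradient}\label{sec:gradient}

We compute the gradient in Section~\ref{sub:grad} and modify it in Section~\ref{sub:clip}.

\subsection{Gradient}\label{sub:grad}

\begin{lemma}[See also \cite{lswy23}]\label{lem:gradient}
Let $g(x) := f(x) \circ s(x) \in \R^n$. Then $\nabla L_{\tot}(x) = Hx + A_1^\top g(x)$.
\end{lemma}
\begin{proof}
The Jacobian of $\sm$ at $A_1 x$ is $\diag(f(x)) - f(x) f(x)^\top$. By the chain rule,
\begin{align*}
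\nabla L(x) = A_1^\top (\diag(f(x)) - f(x) f(x)^\top) q(x) = A_1^\top g(x).
\end{align*}
Finally, $\nabla L_{\reg}(x) = Hx$.
\end{proof}

\subsection{Clipped Gradient}\label{sub:clip}

\begin{definition}[Clipped gradient]\label{def:clip}
For a level $\rho > 0$ and a radius $r > 0$, define
\begin{align*}
g_\rho(x) := \min\{f(x), \rho\} \circ s(x), \qquad \wh{g}(x) := g_\rho\Big( \frac{x}{\max\{1, \|A_1 x\|_2/r\}} \Big), \qquad \mu := \min\{1, e^r/n\}.
\end{align*}
\end{definition}

Observe that $g_1 = g$, and that $\wh{g}(x) = g_\rho(x)$ whenever $\|A_1 x\|_2 \leq r$.

\section{Clipped Gradient Properties}\label{sec:prop}

Section~\ref{sub:lip} shows that $\wh{g}$ varies slowly. Section~\ref{sub:sparse} shows that it differs from $g$ in few coordinates.

\subsection{Clipped Gradient is Lipschitz}\label{sub:lip}

The proof of the next lemma is in Appendix~\ref{app:lip}.

\begin{lemma}\label{lem:lip}
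For all $\rho, r > 0$ and all $x,y \in \R^d$, we have
\begin{itemize}
\item Part 1. $\|\wh{g}(x) - \wh{g}(y)\|_2 \leq \Gamma \sqrt{\rho \mu} \cdot \|A_1 (x-y)\|_2$.
\item Part 2. $\|\wh{g}(x)\|_2 \leq 2G\sqrt{\rho}$.
\item Part 3. If $\nabla L_{\tot}(x^*) = {\bf 0}_d$, then $L_{\tot}(x) - L_{\tot}(x^*) \leq \frac{\lambda + \Gamma}{2\lambda} \|x - x^*\|_H^2$.
\end{itemize}
\end{lemma}

\subsection{Clipping Error is Sparse}\label{sub:sparse}

The proof of the next lemma is in Appendix~\ref{app:sparse}.

\begin{lemma}\label{lem:sparse}
Let $\rho,r>0$. Let $x^*$ be a stationary point of $L_{\tot}$ with $\|A_1 x^*\|_2 \leq r$, and put $a^* := g(x^*) - \wh{g}(x^*)$. Then
\begin{itemize}
\item Part 1. $Hx^* + A_1^\top (\wh{g}(x^*) + a^*) = {\bf 0}_d$ and $\|a^*\|_\infty \leq 2G$.
\item Part 2. If $\rho \geq \mu$, then $a^* = {\bf 0}_n$.
\item Part 3. $\nnz(a^*) \leq 1/\rho$. If $n\rho > 1$, then also $\nnz(a^*) \leq r^2/\ln^2(n\rho)$.
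\end{itemize}
\end{lemma}

A small $\rho$ helps in Lemma~\ref{lem:lip}, and a large $\rho$ helps in Lemma~\ref{lem:sparse}. We choose the level at which the Lipschitz bound equals $\lambda/2$.

\begin{definition}[Clipping level and sparsity]\label{def:k}
Given $r>0$, let $\rho := \lambda^2/(4 \Gamma^2 \mu)$. If $\lambda \geq 2\Gamma\mu$, which is equivalent to $\rho \geq \mu$, let $k := 0$. Otherwise, let
\begin{align*}
k := \min\{ n, ~ \lfloor 1/\rho \rfloor, ~ \lfloor r^2/\ln^2(n\rho) \rfloor \},
\end{align*}
where the last term is omitted if $n\rho \leq 1$.
\end{definition}

With these choices, Lemma~\ref{lem:sparse} gives $\nnz(a^*) \leq k$.

\section{Approximate Newton Method}\label{sec:newton}

Section~\ref{sub:update} describes the update. Section~\ref{sub:shrink} proves that it contracts on all of $\R^d$.

\subsection{Hessian Approximation and Update Rule}\label{sub:update}

We use the same sampling tool as \cite{lswy23}. We apply it once, to the Hessian $H$ of the regularizer.

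\begin{lemma}[Lemma 4.5 of \cite{dsw22}, in the form used in \cite{lswy23}]\label{lem:subsample}
Given $A \in \R^{n \times d}$, a positive diagonal matrix $D$, and $\delta \in (0,0.1)$, one can compute in time $O((\nnz(A) + d^\omega) \poly(\log(n/\delta)))$ a diagonal matrix $\wt{D}$ with $O(d \log(n/\delta))$ nonzero entries such that, with probability at least $1-\delta$,
\begin{align*}
0.99 \cdot A^\top D A \preceq A^\top \wt{D} A \preceq 1.01 \cdot A^\top D A .
\end{align*}
\end{lemma}

Because $\wt{D}$ is sparse, forming and inverting $A^\top \wt{D} A$ fits within the same time bound.

\begin{definition}[Update rule]\label{def:update}
For a matrix $\wt{H} \succ 0$ and a correction vector $a \in \R^n$, let
\begin{align*}
x_{t+1} := x_t - \wt{H}^{-1} A_1^\top ( W^2 A_1 x_t + \wh{g}(x_t) + a ).
\end{align*}
\end{definition}

The vector $a$ is a guess for $a^*$, taken from the following finite set.

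\begin{lemma}\label{lem:net}
Let $\xi>0$ and $\mathcal{A}(0,\xi) := \{{\bf 0}_n\}$. For $k \in [n]$, let $\mathcal{A}(k,\xi)$ consist of all $a \in [-2G,2G]^n$ with $\nnz(a) \leq k$ whose entries are integer multiples of $\xi/\sqrt{k}$. Then
\begin{itemize}
\item Part 1. $|\mathcal{A}(k,\xi)| \leq \binom{n}{k} (1 + 4G\sqrt{k}/\xi)^k$.
\item Part 2. Every $a^* \in [-2G,2G]^n$ with $\nnz(a^*) \leq k$ is within $\ell_2$ distance $\xi$ of $\mathcal{A}(k,\xi)$.
\end{itemize}
\end{lemma}
\begin{proof}
For Part 1, choose $k$ coordinates that contain the support, and then choose a value for each. For Part 2, round every entry toward zero.
\end{proof}

\subsection{Global Shrinking}\label{sub:shrink}

\begin{lemma}[Global shrinking lemma]\label{lem:shrink}
Assume the following.
\begin{itemize}
\item $\rho$ is chosen as in Definition~\ref{def:k}, and $x^*, a^*$ are as in Lemma~\ref{lem:sparse}.
\item $0.99 H \preceq \wt{H} \preceq 1.01 H$.
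\item $x_0 \in \R^d$ and $a \in \R^n$ are arbitrary, and $x_t$ follows Definition~\ref{def:update}.
\end{itemize}
Then, for all $t \geq 0$,
\begin{align*}
\|x_t - x^*\|_H \leq 0.6^t \cdot \|x_0 - x^*\|_H + 3 \|a - a^*\|_2/\sqrt{\lambda}.
\end{align*}
\end{lemma}
\begin{proof}
Put $u_t := x_t - x^*$ and $E := \wt{H}^{-1} H$. The matrix $H^{1/2} E H^{-1/2}$ is symmetric with eigenvalues in $[\frac{100}{101}, \frac{100}{99}]$. So, with respect to $\|\cdot\|_H$, the operator norms of $E$ and $I_d - E$ are at most $\frac{100}{99}$ and $\frac{1}{99}$. By Part 1 of Lemma~\ref{lem:sparse},
\begin{align*}
u_{t+1} = (I_d - E) u_t - E H^{-1} A_1^\top ( \wh{g}(x_t) - \wh{g}(x^*) + a - a^* ).
\end{align*}
Hence
\begin{align*}
\|u_{t+1}\|_H
\leq & ~ \frac{1}{99} \|u_t\|_H + \frac{100}{99\sqrt{\lambda}} ( \|\wh{g}(x_t) - \wh{g}(x^*)\|_2 + \|a - a^*\|_2 ) \\
\leq & ~ \frac{1}{99} \|u_t\|_H + \frac{100}{99\sqrt{\lambda}} \Big( \frac{\lambda}{2} \|A_1 u_t\|_2 + \|a - a^*\|_2 \Big) \\
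\leq & ~ 0.6 \|u_t\|_H + 1.2 \|a - a^*\|_2/\sqrt{\lambda},
\end{align*}
where the first and third steps use Part 1 of Lemma~\ref{lem:reg}, and the second step uses Part 1 of Lemma~\ref{lem:lip} with $\Gamma\sqrt{\rho\mu} = \lambda/2$. Iterating and summing the geometric series proves the claim.
\end{proof}

\section{Main Results}\label{sec:main}

We now assemble the algorithm and prove its guarantee for every $\lambda>0$.

\begin{algorithm}[!ht]\caption{Clipped approximate Newton method.}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{ClippedNewton}{$x_0, r, \zeta, \delta$} \Comment{Theorem~\ref{thm:main}}
\State Compute $\rho$ and $k$ \Comment{Definition~\ref{def:k}}
\State $R_0 \gets \|W A_1 x_0\|_2 + \sqrt{2\Delta}$, \quad $T \gets \lceil 2 \ln(2 + 2R_0/\zeta) \rceil$, \quad $\xi \gets \zeta\sqrt{\lambda}/6$
\State $\wt{D} \gets \textsc{SubSample}(A_1, W^2, \delta)$ \Comment{Lemma~\ref{lem:subsample}}
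\State $\wt{H} \gets A_1^\top \wt{D} A_1$, and store $\wt{H}^{-1}$
\For{$a \in \mathcal{A}(k,\xi)$} \Comment{One run for each $a$}
\For{$t = 0 \to T-1$}
\State $x_{t+1} \gets x_t - \wt{H}^{-1} A_1^\top (W^2 A_1 x_t + \wh{g}(x_t) + a)$
\EndFor
\State $x^{(a)} \gets x_T$
\EndFor
\State \Return the point $\wt{x}$ among the $x^{(a)}$ with the least value of $L_{\tot}$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Formal version of Theorem~\ref{thm:main_informal}]\label{thm:main}
Assume the following.
\begin{itemize}
\item Assumption~\ref{ass:main} holds.
\item $x^*$ is a global minimizer of $L_{\tot}$, and $r > 0$ satisfies $\|A_1 x^*\|_2 \leq r$. The choice $r = \sqrt{2\Delta/\lambda}$ is always valid.
\item $k$ is given by Definition~\ref{def:k}, and $0 < l \leq \lambda \sigma_{\min}(A_1)^2$.
\item $x_0 \in \R^d$ is arbitrary, and $\epsilon, \delta \in (0,0.1)$.
\end{itemize}
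Algorithm~\ref{alg:main} spends $O((\nnz(A_1) + d^\omega) \poly(\log(n/\delta)))$ time on $\wt{H}^{-1}$. Each run has $T = O(\log(2 + R_0/\zeta))$ iterations, and each iteration costs
\begin{align*}
O(\nnz(A_1) + \nnz(A_2) + n + m + d^2 + \mathcal{T}_h).
\end{align*}
With probability at least $1-\delta$, the following hold.
\begin{itemize}
\item Part 1. Let $\lambda \geq 2\Gamma \min\{1, e^r/n\}$ and $\zeta = \epsilon\sqrt{l}$. Then there is a single run, and $\|\wt{x} - x^*\|_2 \leq \epsilon$. Moreover, $x^*$ is the only stationary point in $\{x : \|A_1 x\|_2 \leq r\}$.
\item Part 2. Let $\lambda>0$ be arbitrary and $\zeta = \sqrt{2\lambda\epsilon/(\lambda+\Gamma)}$. Then $\wt{x}$ is an $\epsilon$-minimizer, and the number of runs is at most
\begin{align*}
\binom{n}{k} \Big( 1 + \frac{10\Gamma}{\lambda} \sqrt{k\Gamma/\epsilon} \Big)^k .
\end{align*}
\end{itemize}
\end{theorem}
\begin{proof}
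The choice $r = \sqrt{2\Delta/\lambda}$ is valid by Lemma~\ref{lem:reg}, and the cost of $\wt{H}^{-1}$ comes from Lemma~\ref{lem:subsample}. An iteration consists of $O(1)$ products with $A_1$, $A_2$, and their transposes, one call to $h$ and $h'$, $O(n+m)$ scalar operations, and one product with $\wt{H}^{-1}$. Evaluating $L_{\tot}$ costs no more.

Condition on the event $0.99H \preceq \wt{H} \preceq 1.01H$. By Lemmas~\ref{lem:sparse} and \ref{lem:net}, some $a \in \mathcal{A}(k,\xi)$ has $\|a - a^*\|_2 \leq \xi$. For this $a$,
\begin{align}\label{eq:close}
\|x^{(a)} - x^*\|_H \leq 0.6^T R_0 + 3\xi/\sqrt{\lambda} \leq \zeta,
\end{align}
where the first step uses Lemma~\ref{lem:shrink} and Part 2 of Lemma~\ref{lem:reg}, and the second step uses $0.6 \leq e^{-1/2}$ and the choices of $T$ and $\xi$.

{\bf Proof of Part 1.} Here $k=0$, so $a = {\bf 0}_n$ gives the only run. Since $H \succeq l I_d$, Eq.~\eqref{eq:close} yields $\|\wt{x} - x^*\|_2 \leq \epsilon$. Every stationary point with $\|A_1 x\|_2 \leq r$ has clipping error zero, by Part 2 of Lemma~\ref{lem:sparse}. By Lemma~\ref{lem:shrink}, the same sequence $x_t$ converges to each such point, so there is only one.

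{\bf Proof of Part 2.} Eq.~\eqref{eq:close} and Part 3 of Lemma~\ref{lem:lip} give $L_{\tot}(\wt{x}) \leq L_{\tot}(x^{(a)}) \leq L_{\tot}(x^*) + \epsilon$. If $k=0$, there is one run. If $k \geq 1$, then $\lambda < 2\Gamma$, so $\xi \geq \frac{\lambda}{6}\sqrt{2\epsilon/(3\Gamma)}$. Together with $G \leq \Gamma/3$, this gives $4G\sqrt{k}/\xi \leq (10\Gamma/\lambda)\sqrt{k\Gamma/\epsilon}$. Lemma~\ref{lem:net} now bounds the number of runs.
\end{proof}

\begin{corollary}\label{cor:main}
Fix $R, R_h, L_h, \Delta$, and $\kappa>0$. In Parts 2 and 3, let $n$ be large enough in terms of these constants, and take $r = \sqrt{\kappa}\ln n$.
\begin{itemize}
\item Part 1. If $\|A_1\|, \|x^*\|_2 \leq R$ and $\lambda \geq 2\Gamma\min\{1, \exp(R^2)/n\}$, then Part 1 of Theorem~\ref{thm:main} applies with $r=R^2$.
\item Part 2. If $\lambda \geq 2\Delta/(\kappa\ln^2 n)$ and $\kappa<1$, then the global minimizer is unique, and Part 1 of Theorem~\ref{thm:main} applies.
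\item Part 3. If $\lambda \geq 2\Delta/(\kappa\ln^2 n)$, then $k \leq \lfloor\kappa\rfloor$, and Part 2 of Theorem~\ref{thm:main} uses $O((n\ln^2 n/\sqrt{\epsilon})^{\lfloor\kappa\rfloor})$ runs.
\end{itemize}
\end{corollary}
\begin{proof}
Part 1 holds because $\|A_1x^*\|_2 \leq R^2$. In Parts 2 and 3 we have $r \geq \sqrt{2\Delta/\lambda}$, so $r$ is valid for every global minimizer.

If $\kappa<1$, then $\mu = n^{\sqrt{\kappa}-1} = o(1/\ln^2 n)$, so $\lambda \geq 2\Gamma\mu$ for large $n$. This proves Part 2.

For Part 3, we have $\rho \geq \lambda^2/(4\Gamma^2) = \Omega(\ln^{-4} n)$, and hence $\ln(n\rho) \geq \ln n - O(\ln\ln n)$. It follows that $r^2/\ln^2(n\rho) \leq \kappa + o(1) < \lfloor\kappa\rfloor + 1$. The number of runs follows from $\Gamma/\lambda = O(\ln^2 n)$.
\end{proof}

\paragraph{Comparison with earlier conditions.}
The condition $\lambda \geq 2\Gamma = 6G+4S$ suffices for a single run at every $n$. This is the constant obtained by adding the norms of the twelve Hessian terms in \cite{lswy23}, using $\|h'\| \leq L_h$ and keeping both factors of $A_2$ in the eight terms that are quadratic in $A_2$. The constant printed there, and in Eq.~\eqref{eq:old}, is $12R_hG$, which accounts for only one such factor. With the printed constant, Part 1 of Theorem~\ref{thm:main} applies as soon as $n \geq e^r\Gamma/(6R_hG)$, and Part 2 applies for all $n$.

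For the problem of \cite{dls23}, we have $A_2 = I_n$, $h(y)=y$, and $\|b\|_2 \leq 1$, so $\Gamma = 12$. Their condition $w_i^2 > 100$ then improves to $w_i^2 \geq 24\min\{1,e^r/n\}$, with no condition on $x_0$.

\paragraph{The single-run regime is not convex.}
Take $d=m=1$, $A_1 = e_1$, $A_2 = e_1^\top$, $h(y)=y$, $b = 1/2$, and $\Delta = 1/8$. Let $w_i^2 = 2\Delta/(\kappa\ln^2 n)$ with $\kappa<1$. On the interval where $y := f(x)_1 \in [1/4,3/4]$, we have $x = \ln n + O(1)$, and so $L_{\tot} = \frac12 (y - \frac12)^2 + \Delta/\kappa + o(1)$ uniformly. For large $n$, this interval contains a local minimum whose value exceeds $L_{\tot}(0)$. Algorithm~\ref{alg:main} converges to the global minimizer even when it starts at this point.

\section{Conclusion}\label{sec:conclusion}

We gave an approximate Newton method that solves two-layer softmax regression from any starting point. It needs regularization of order $1/n$ when the solution is bounded, and of order $1/\ln^2 n$ in general. In the general case, the cost is governed by the number $\lfloor\kappa\rfloor$ of tokens on which the optimal softmax can concentrate, and our lower bounds show that this dependence is inherent.

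Two questions remain open. First, at integer values of $\kappa$ our upper and lower bounds differ by one step. Second, for $k \geq 2$ the query lower bound uses an $h$ that is not entrywise, while the SETH lower bound uses an $A_2$ with bounded columns but large spectral norm. Instances with both an entrywise $h$ and $\|A_2\| \leq R$ may therefore be easier when $\kappa>2$. The thresholds $\lambda = \Theta(1/n)$ and $\kappa=1$ are sharp even in that narrower class.

\newpage
\appendix

\paragraph{Roadmap.}
Appendix~\ref{app:prelim} collects facts about the softmax. Appendices~\ref{app:lip} and \ref{app:sparse} prove Lemmas~\ref{lem:lip} and \ref{lem:sparse}. Appendix~\ref{app:lb} proves the three lower bounds. Appendix~\ref{app:fast} gives the faster algorithm for moderate accuracy.

\section{Preliminary}\label{app:prelim}

\begin{fact}\label{fac:entry}
Let $z \in \R^n$ and $\ov{z} := z - \frac1n \langle z, {\bf 1}_n\rangle {\bf 1}_n$. Then $\|\ov{z}\|_2 \leq \|z\|_2$ and $\sm(z)_i \leq \exp(\ov{z}_i)/n$. In particular, $\|z\|_2 \leq r$ implies $\|\sm(z)\|_\infty \leq \mu$.
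\end{fact}
\begin{proof}
The vector $\ov{z}$ is an orthogonal projection of $z$, and $\sm(z) = \sm(\ov{z})$. Also, $\sum_j \exp(\ov{z}_j) \geq \sum_j (1+\ov{z}_j) = n$.
\end{proof}

\begin{fact}\label{fac:softmax}
Let $z,z' \in \R^n$, $v := z'-z$, and $\rho>0$. Suppose $\|\sm(z+tv)\|_\infty \leq \nu$ for all $t \in [0,1]$. Then
\begin{itemize}
\item Part 1. $\|\sm(z) - \sm(z')\|_1 \leq \min\{\sqrt{\nu}\|v\|_2, \|v\|_\infty\}$.
\item Part 2. $\|\min\{\sm(z),\rho\} - \min\{\sm(z'),\rho\}\|_2 \leq \sqrt{\rho\nu}\|v\|_2$.
\end{itemize}
\end{fact}
\begin{proof}
Let $p = p(t) := \sm(z+tv)$, so that $\dot{p}_i = p_i(v_i - \langle p,v\rangle)$. A variance is at most the second moment, so
\begin{align*}
V := \sum_{i=1}^n p_i (v_i - \langle p,v\rangle)^2 \leq \sum_{i=1}^n p_i v_i^2 \leq \min\{\nu\|v\|_2^2, \|v\|_\infty^2\}.
\end{align*}

{\bf Proof of Part 1.} By Cauchy--Schwarz and $\|p\|_1=1$, we have $\|\dot{p}\|_1 \leq \sqrt{V}$. Integrate over $t \in [0,1]$.

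{\bf Proof of Part 2.} The curve $\pi(t) := \min\{p(t),\rho\}$ is Lipschitz. At almost every $t$, we have $\dot{\pi}_i = \dot{p}_i$ if $p_i<\rho$, and $\dot{\pi}_i=0$ otherwise. Thus
\begin{align*}
\|\dot{\pi}\|_2^2 = \sum_{i : p_i<\rho} p_i^2 (v_i - \langle p,v\rangle)^2 \leq \rho V .
\end{align*}
Taking square roots and integrating completes the proof.
\end{proof}

\section{Clipped Gradient is Lipschitz}\label{app:lip}

We bound the basic functions in Section~\ref{sub:basic_lip} and combine the bounds in Section~\ref{sub:final_lip}.

\subsection{Bounds for the Basic Functions}\label{sub:basic_lip}

\begin{lemma}\label{lem:basic}
For all $x,y \in \R^d$, we have
\begin{itemize}
\item Part 1. $\|q(x)\|_\infty \leq G$ and $\|s(x)\|_\infty \leq 2G$.
\item Part 2. $\|q(x)-q(y)\|_\infty \leq S\|f(x)-f(y)\|_1$.
\item Part 3. $\|s(x)-s(y)\|_\infty \leq (G+2S)\|f(x)-f(y)\|_1$.
\end{itemize}
\end{lemma}
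\begin{proof}
The column bound on $A_2$ gives
\begin{align}\label{eq:column}
\|A_2^\top u\|_\infty \leq R\|u\|_2 \quad\text{and}\quad \|A_2 v\|_2 \leq R\|v\|_1 .
\end{align}
We also have $\|c(x)\|_2 \leq R+R_h$.

{\bf Proof of Part 1.} By Eq.~\eqref{eq:column}, $\|q(x)\|_\infty \leq R L_h (R+R_h) = G$. Since $\|f(x)\|_1=1$, we get $|\langle f(x),q(x)\rangle| \leq G$, and hence $\|s(x)\|_\infty \leq 2G$.

{\bf Proof of Part 2.} We have
\begin{align*}
\|q(x)-q(y)\|_\infty
\leq & ~ R \|h'(A_2f(x)) - h'(A_2f(y))\| \|c(x)\|_2 + R \|h'(A_2f(y))\| \|c(x)-c(y)\|_2 \\
\leq & ~ R ( L_h(R+R_h) + L_h^2 ) \|A_2(f(x)-f(y))\|_2 \\
\leq & ~ S\|f(x)-f(y)\|_1,
\end{align*}
where the first step uses Eq.~\eqref{eq:column} and the triangle inequality, the second step uses that $h$ and $h'$ are $L_h$-Lipschitz, and the third step uses Eq.~\eqref{eq:column}.

{\bf Proof of Part 3.} By the triangle inequality,
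\begin{align*}
\|s(x)-s(y)\|_\infty \leq \|q(x)-q(y)\|_\infty + |\langle f(x), q(x)-q(y)\rangle| + |\langle f(x)-f(y), q(y)\rangle| .
\end{align*}
By Parts 1 and 2, the three terms are at most $S$, $S$, and $G$ times $\|f(x)-f(y)\|_1$.
\end{proof}

\subsection{Final Bound}\label{sub:final_lip}

\begin{proof}[Proof of Lemma~\ref{lem:lip}]
Write $\pi(x) := \min\{f(x),\rho\}$. Then
\begin{align}\label{eq:pi}
\|\pi(x)\|_2^2 \leq \rho\|f(x)\|_1 = \rho .
\end{align}
Suppose that $\|f\|_\infty \leq \nu$ on the segment from $x$ to $y$. Then
\begin{align}\label{eq:g_rho}
\|g_\rho(x)-g_\rho(y)\|_2
\leq & ~ \|\pi(x)-\pi(y)\|_2 \|s(x)\|_\infty + \|\pi(y)\|_2 \|s(x)-s(y)\|_\infty \notag \\
\leq & ~ 2G\|\pi(x)-\pi(y)\|_2 + \sqrt{\rho}(G+2S)\|f(x)-f(y)\|_1 \notag \\
\leq & ~ \Gamma\sqrt{\rho\nu} \cdot \|A_1(x-y)\|_2,
\end{align}
where the first step is the triangle inequality, the second step uses Lemma~\ref{lem:basic} and Eq.~\eqref{eq:pi}, and the third step uses Fact~\ref{fac:softmax}.

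{\bf Proof of Part 1.} Let $\wh{x} := x/\max\{1,\|A_1x\|_2/r\}$, and define $\wh{y}$ likewise. The vectors $A_1\wh{x}$ and $A_1\wh{y}$ are the Euclidean projections of $A_1x$ and $A_1y$ onto the ball of radius $r$. Hence $\|A_1(\wh{x}-\wh{y})\|_2 \leq \|A_1(x-y)\|_2$. The ball is convex, so Fact~\ref{fac:entry} lets us apply Eq.~\eqref{eq:g_rho} to $\wh{x},\wh{y}$ with $\nu=\mu$.

{\bf Proof of Part 2.} Combine Eq.~\eqref{eq:pi} with Part 1 of Lemma~\ref{lem:basic}.

{\bf Proof of Part 3.} Let $u := x-x^*$. Then
\begin{align*}
L_{\tot}(x) - L_{\tot}(x^*)
= & ~ \int_0^1 \langle \nabla L_{\tot}(x^*+tu) - \nabla L_{\tot}(x^*), u\rangle \, \d t \\
\leq & ~ \int_0^1 t (\|u\|_H^2 + \Gamma\|A_1u\|_2^2) \, \d t \\
\leq & ~ \frac{\lambda+\Gamma}{2\lambda}\|u\|_H^2,
\end{align*}
where the first step uses stationarity, the second step uses Lemma~\ref{lem:gradient} and Eq.~\eqref{eq:g_rho} with $\rho=\nu=1$, and the third step uses Lemma~\ref{lem:reg}.
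\end{proof}

\section{Clipping Error is Sparse}\label{app:sparse}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
Since $\|A_1x^*\|_2 \leq r$, we have $\wh{g}(x^*) = g_\rho(x^*)$. Therefore
\begin{align*}
a_i^* = \max\{f(x^*)_i - \rho, 0\} \cdot s(x^*)_i ,
\end{align*}
and $a^*$ is supported on $J := \{i \in [n] : f(x^*)_i>\rho\}$.

{\bf Proof of Part 1.} The identity is Lemma~\ref{lem:gradient} at a stationary point. The norm bound follows from $f(x^*)_i \leq 1$ and Part 1 of Lemma~\ref{lem:basic}.

{\bf Proof of Part 2.} By Fact~\ref{fac:entry}, $\|f(x^*)\|_\infty \leq \mu \leq \rho$, so $J$ is empty.

{\bf Proof of Part 3.} First, $\rho|J| \leq \|f(x^*)\|_1 = 1$. Now let $n\rho>1$ and $z := A_1x^*$. By Fact~\ref{fac:entry}, every $i \in J$ has $\ov{z}_i > \ln(n\rho) > 0$. Hence $|J|\ln^2(n\rho) \leq \|\ov{z}\|_2^2 \leq r^2$.
\end{proof}

\section{Lower Bounds}\label{app:lb}

Section~\ref{sub:lb_norm} treats the bounded-norm setting. Sections~\ref{sub:lb_query} and \ref{sub:lb_seth} treat the dependence on $\epsilon$ and on $n$. All instances have $W = \sqrt{\lambda} I_n$.

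\subsection{Bounded Solutions}\label{sub:lb_norm}

The next theorem shows that the conclusion of Part 1 of Corollary~\ref{cor:main} fails below the order $1/n$.

\begin{theorem}\label{thm:lb_norm}
For all large $n$, there are data with $d=m=1$, $\|A_1\|,\|A_2\|,|b| \leq 14$, and $h=\tanh$ with the following property. For every $0<\lambda \leq 0.1/n$, the function $L_{\tot}$ has at least two global minimizers, and each of them satisfies $|x^*|<2$.
\end{theorem}
\begin{proof}
Let $A_1 = (0,1,-1,2,-2,0,\dots,0)^\top$, $A_2 = (10,-6,-6,1,1,0,\dots,0)$, and $b=-1$. With $u := 2\cosh x$, we get
\begin{align*}
A_2 f(x) = \frac{(u-2)(u-4)}{n-6+u+u^2}, \qquad L_{\tot}(x) = \frac12 (1+\tanh(A_2f(x)))^2 + 5\lambda x^2 .
\end{align*}
So $L_{\tot}$ is even, $L_{\tot}(0)=1/2$, and $L_{\tot}(x) > 1/2$ for $|x| \geq 2$. At $u=3$ we have $|x|<1$ and $A_2f(x) = -1/(n+6)$, which gives
\begin{align*}
L_{\tot}(x) \leq \frac12 - \frac{1-o(1)}{n} + \frac{1}{2n} < \frac12 .
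\end{align*}
Hence every global minimizer has $0<|x^*|<2$, and $-x^*$ is another one.
\end{proof}

\subsection{Dependence on the Accuracy}\label{sub:lb_query}

Here the algorithm knows $A_1,A_2,b,w$ and accesses $h$ through queries. A query at $y$ returns the value and all derivatives of $h$ at $y$.

\begin{theorem}\label{thm:lb_query}
Fix an integer $k \geq 1$ and a real $\kappa>k$. There are $\Delta, c_0, n_0>0$, depending only on $k$ and $\kappa$, for which the following holds. Let
\begin{itemize}
\item $n \geq n_0$, $0<\epsilon<c_0$, and $\lambda = 2\Delta/(\kappa\ln^2 n)$,
\item $d=m=k$, $A_2 = [I_k ~ 0] \in \R^{k\times n}$, $A_1 = A_2^\top$, and $b={\bf 0}_k$.
\end{itemize}
Suppose a randomized algorithm outputs an $\epsilon$-minimizer with probability at least $2/3$ for every smooth $h$ that satisfies Assumption~\ref{ass:main} with this $\Delta$ and $R=R_h=L_h=1$. Then it makes at least $c_0\epsilon^{-k/2}$ queries in the worst case.
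\end{theorem}
\begin{proof}
{\bf Step 1: Changing variables.} The map $x \mapsto y := A_2f(x)$ is a bijection from $\R^k$ onto $U := \{y \in \R_{>0}^k : \|y\|_1<1\}$. Inverting it gives $L_{\reg}(x) = \Delta\Psi(y)$, where
\begin{align*}
\Psi(y) := \frac{1}{\kappa\ln^2 n}\sum_{i=1}^k \Big( \ln(n-k) + \ln\frac{y_i}{1-\|y\|_1} \Big)^2 .
\end{align*}
As $n\to\infty$, uniformly on compact subsets of $U$, the function $\Psi$ tends to $k/\kappa$ and its first and second derivatives tend to zero.

{\bf Step 2: Building a plateau.} Let $\eta := (1-k/\kappa)/2$ and $Q := [\frac{1}{4k},\frac{1}{2k}]^k \subset U$. Fix a smooth $\chi : \R^k\to[0,1]$ that equals $1$ on $Q$ and has compact support in $U$. Define
\begin{align*}
\phi_0 := 1-\chi + \chi\cdot(1-\eta-\Psi)
\end{align*}
on $U$, and $\phi_0 := 1$ elsewhere. For large $n$, this function is smooth and takes values in $[\eta/2,1]$. On $U$ we have
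\begin{align}\label{eq:plateau}
\phi_0+\Psi = (1-\chi)(1+\Psi) + \chi(1-\eta) \geq 1-\eta,
\end{align}
with equality on $Q$.

{\bf Step 3: Hiding a bump.} Fix a smooth $\beta : \R^k\to[0,1]$ with maximum $1$ and compact support in $(0,1)^k$. For an integer $M \geq 1$, split $Q$ into $M^k$ equal cubes, with interiors $Q_j$ and lower corners $y^{(j)}$, $j \in [M^k]$. Define
\begin{align*}
\phi_j(y) := \phi_0(y) - \frac{\eta}{4M^2}\beta(4kM(y-y^{(j)})) ,
\end{align*}
and let $h_j(y) := \sqrt{2\Delta\phi_j(y)}\cdot e_1$ for $0 \leq j \leq M^k$. Each $\phi_j$ takes values in $[\eta/4,1]$, and its first two derivatives are bounded independently of $n$, $M$, and $j$. So, for a small enough $\Delta = \Delta(k,\kappa)$, all $h_j$ satisfy the bounds with $R_h=L_h=1$. For large $n$, the point $A_2f({\bf 0}_k) = {\bf 1}_k/n$ lies outside the support of $\chi$, and hence $L({\bf 0}_k)=\Delta$.

For $h=h_j$ with $j \geq 1$, we have $L_{\tot} = \Delta(\phi_j+\Psi)$. By Eq.~\eqref{eq:plateau}, this is at least $\Delta(1-\eta)$ outside $Q_j$, and its minimum is smaller than $\Delta(1-\eta)$ by $\Delta\eta/(4M^2)$. Take $M := \lfloor\sqrt{\Delta\eta/(8\epsilon)}\rfloor$. The gap is then at least $2\epsilon$, so every $\epsilon$-minimizer has $y \in Q_j$.

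{\bf Step 4: Counting queries.} Suppose the algorithm makes at most $t$ queries. Fix its random bits and run it on $h_0$, stopping it if it attempts more than $t$ queries. Its queries, together with the image $y$ of its output, meet at most $t+1$ of the sets $Q_j$. For every other $j$, the execution on $h_j$ is identical and fails. Thus the success probability for a uniformly random $j$ is at most $(t+1)/M^k$. This forces $t \geq \frac23M^k-1$, which is at least $c_0\epsilon^{-k/2}$ when $c_0$ is small enough.
\end{proof}

For $k=1$, the activation is a scalar function and $\|A_1\|=\|A_2\|=1$. So the threshold $\kappa=1$ is sharp also for entrywise activations and data of bounded spectral norm.

\subsection{Dependence on the Number of Tokens}\label{sub:lb_seth}

In the $k$-orthogonal vectors problem ($k$-OV), the input is $k$ lists of $N$ vectors in $\{0,1\}^D$. A tuple with one vector from each list is \emph{orthogonal} if, in every coordinate, at least one of its vectors is $0$. The task is to decide whether such a tuple exists.

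\begin{lemma}[\cite{w05}, see also \cite{vw18}]\label{lem:ov}
Assume SETH for randomized algorithms. For all $k \geq 2$ and $\gamma>0$, there is a constant $C$ such that no bounded-error algorithm solves $k$-OV with $D = \lceil C\ln N \rceil$ in time $O(N^{k-\gamma})$.
\end{lemma}

By padding with zeros, we may take $D=\lceil\ln N\rceil^2$. Our activation is $\psi(t) := t^2/(1+t^2)$ for $t \geq 0$, and $\psi(t) := 0$ for $t<0$. It is strictly increasing on $[0,\infty)$, both $\psi$ and $\psi'$ are $2$-Lipschitz, and $0 \leq \psi(t) \leq |t|$.

\begin{theorem}\label{thm:lb_seth}
Assume SETH for randomized algorithms. Fix an integer $k \geq 2$ and reals $\kappa>k$ and $\gamma \in (0,1)$. There is a constant $\Delta=\Delta(k)>0$ such that no bounded-error algorithm finds an $\epsilon$-minimizer in time $O(n^{k-\gamma})$ on all instances with
\begin{itemize}
\item $A_1=I_n$, $m=O(\ln^2 n)$, $b={\bf 0}_m$, and $h=\psi$ applied entrywise,
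\item $R=R_h=L_h=2$ and $L({\bf 0}_n)=\Delta$,
\item $\lambda \geq 2\Delta/(\kappa\ln^2 n)$ and $\epsilon=\ln^{-5}n$.
\end{itemize}
\end{theorem}
\begin{proof}
All $o(1)$ terms refer to $N\to\infty$ and are uniform over instances.

{\bf Step 1: The instance.} Let $n := (k+1)N$, and split $[n]$ into blocks $J_0,\dots,J_k$ of size $N$. For $j \in [k]$, the vectors $v_i$ with $i \in J_j$ form the $j$-th list. For $i \in J_0$, let $v_i := {\bf 0}_D$. Set $m := k+D$ and, for $j \in [k]$ and $t \in [D]$,
\begin{align*}
(A_2)_{j,i} := \frac1k - {\bf 1}[i\in J_j], \qquad (A_2)_{k+t,i} := \frac{1}{\sqrt{D}}\Big(v_{i,t}-1+\frac{1}{2k}\Big).
\end{align*}
Every column has norm at most $\sqrt2$, so $R=R_h=L_h=2$ are valid. With $y_j(x) := \sum_{i\in J_j}f(x)_i$, we have $L_{\tot}=F_0+F_1$, where
\begin{align*}
F_0(x) := & ~ \frac12\sum_{j=1}^k\psi\Big(\frac1k-y_j(x)\Big)^2+\frac{\lambda}{2}\|x\|_2^2, \\
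F_1(x) := & ~ \frac12\sum_{t=1}^D\psi\Big(\frac{1}{\sqrt D}\Big(\sum_{i=1}^n f(x)_i v_{i,t}-1+\frac{1}{2k}\Big)\Big)^2 .
\end{align*}
Since $\frac{k}{k+1} \leq 1-\frac{1}{2k}$, we have $F_1({\bf 0}_n)=0$. Therefore $L({\bf 0}_n) = \Delta := k\theta$, where $\theta := \frac12\psi(\frac1k-\frac{1}{k+1})^2$. Let $\lambda$ be $2\Delta/(\kappa\ln^2 n)$, rounded up by a factor $1+o(1)$ to the square of a rational number with $O(\log n)$ bits. Put $\alpha := \Delta/\kappa$, so that $\frac{\lambda}{2}\ln^2 n=\alpha+o(1)$ and $\alpha<\theta$.

{\bf Step 2: An upper bound on $\min F_0$.} Choose one index in each of $J_1,\dots,J_k$. Set $x_i=\ln n+\ln\ln n$ at these indices, and $x_i=0$ elsewhere. Then $y_j=1/k-o(1)$ for all $j\in[k]$. Hence $\min F_0 \leq k\alpha+o(1)$.

{\bf Step 3: The structure of near-minimizers.} Let $F_0(x) \leq \min F_0+\epsilon$, and let $i_j$ maximize $x_i$ over $J_j$. We claim that
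\begin{align}\label{eq:spikes}
\Big\|f(x)-\frac1k\sum_{j=1}^k e_{i_j}\Big\|_1=o(1).
\end{align}
By Step 2, $\|x\|_2=O(\ln n)$. Call $i$ \emph{heavy} if $x_i \geq \ln n-3\ln\ln n$, and \emph{light} otherwise. Every $i$ has $e^{x_i} \geq 1+x_i$. By Taylor's theorem, a light $i$ has $e^{x_i} \leq 1+x_i+x_i^2\, n/\ln^3 n$. Since $\|x\|_1 \leq \sqrt n\|x\|_2 = o(n)$, every $J\subseteq[n]$ satisfies
\begin{align}\label{eq:light}
\sum_{i\in J}e^{x_i} \geq |J|-o(n), \qquad \sum_{i\in J,~ i \text{ light}}e^{x_i} \leq |J|+o(n).
\end{align}

Let $n_1$ be the number of heavy indices, and let $n_2$ be the number of blocks among $J_1,\dots,J_k$ with no heavy index. A heavy index adds at least $\alpha-o(1)$ to the regularizer. By Eq.~\eqref{eq:light}, a block with no heavy index has $y_j \leq \frac{1}{k+1}+o(1)$, so it adds at least $\theta-o(1)$ to $F_0$. Thus
\begin{align*}
n_1(\alpha-o(1))+n_2(\theta-o(1)) \leq k\alpha+o(1), \qquad n_1 \geq k-n_2 .
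\end{align*}
Since $\theta>\alpha>0$, for large $N$ this forces $n_2=0$ and $n_1=k$. So the heavy indices are exactly $i_1,\dots,i_k$.

The regularizer alone is now at least $k\alpha-o(1)$, so the first sum in $F_0$ is $o(1)$. This gives $y_j \geq 1/k-o(1)$ for all $j\in[k]$, and hence $y_0=o(1)$. By Eq.~\eqref{eq:light}, the total probability of all light indices is at most $(k+1+o(1))\, y_0=o(1)$. Therefore $f(x)_{i_j} \geq 1/k-o(1)$ for all $j$, which proves Eq.~\eqref{eq:spikes}.

{\bf Step 4: Decoding.} For $x$ as in Step 3, Eq.~\eqref{eq:spikes} gives, uniformly in $t$,
\begin{align*}
\sum_{i=1}^n f(x)_i v_{i,t}=\frac1k\sum_{j=1}^k v_{i_j,t}+o(1).
\end{align*}
If the tuple $(v_{i_1},\dots,v_{i_k})$ is orthogonal, this is at most $1-1/k+o(1)$ for all $t$, and so $F_1(x)=0$. Otherwise it equals $1-o(1)$ for some $t$, and so
\begin{align*}
F_1(x) \geq \frac12\psi\Big(\frac{1}{4k\sqrt D}\Big)^2=\Omega(\ln^{-4}n)>\epsilon .
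\end{align*}

Suppose an orthogonal tuple exists. The function $F_0$ is invariant under permutations within blocks, so one of its minimizers selects this tuple. Hence $\min L_{\tot}=\min F_0$. Every $\epsilon$-minimizer $\wt{x}$ of $L_{\tot}$ then has $F_0(\wt{x}) \leq \min F_0+\epsilon$ and $F_1(\wt{x}) \leq \epsilon$, so the tuple that it selects is orthogonal.

We can therefore decide $k$-OV by computing $\wt{x}$ and testing its tuple. Building the instance and testing the tuple take $\wt{O}(N)$ time, so Lemma~\ref{lem:ov} proves the theorem.
\end{proof}

Let $\lambda_0(n)=o(1/\ln^2 n)$. For every fixed $k$ and all large $n$, the instances above satisfy $\lambda \geq \lambda_0(n)$. So, under SETH, no $\poly(n,m,1/\epsilon)$-time algorithm handles all instances with $R=R_h=L_h=2$ and $\lambda \geq \lambda_0(n)$.

\section{A Faster Algorithm for Moderate Accuracy}\label{app:fast}

When $\epsilon$ is not too small, each run can be replaced by a cheap estimate.

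\begin{theorem}\label{thm:fast}
Fix $R,R_h,L_h,\Delta$, and $\kappa \geq 1$. If $\lambda \geq 2\Delta/(\kappa\ln^2 n)$ and $n^{-o(1)} \leq \epsilon<0.1$, then an $\epsilon$-minimizer can be found deterministically with
\begin{align*}
n^{\omega+o(1)}+n^{\lfloor\kappa\rfloor+o(1)}(m+\mathcal{T}_h)
\end{align*}
arithmetic operations.
\end{theorem}

For non-integer $\kappa>3$, an entrywise $h$, and $m=n^{o(1)}$, this bound is $n^{\lfloor\kappa\rfloor+o(1)}$. Its exponent equals the one in Theorem~\ref{thm:lb_seth}.

\begin{proof}
Let $j := \lfloor\kappa\rfloor$, and fix $\gamma\in(0,1)$ with $\kappa/(1-\gamma)^2<j+1$. In this proof we use
\begin{align*}
r := \sqrt{\kappa}\ln n, \qquad \rho := n^{-\gamma}, \qquad \xi := \frac{\lambda}{2}\sqrt{\epsilon/(\lambda+\Gamma)} \geq n^{-o(1)} .
\end{align*}

{\bf Step 1: The candidates.} For $a\in\mathcal{A}(j,\xi)$, let $x^{(a)} := -H^{-1}A_1^\top a$. By Lemma~\ref{lem:net}, there are at most $n^{j+o(1)}$ candidates. Let $x^*$ be a global minimizer. Lemmas~\ref{lem:reg} and \ref{lem:sparse} give $\nnz(a^*) \leq j$, so some $a$ has $\|a-a^*\|_2 \leq \xi$. For this $a$ and large $n$,
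\begin{align*}
\|x^{(a)}-x^*\|_H = \|H^{-1}A_1^\top(\wh{g}(x^*)+a^*-a)\|_H \leq \frac{2G\sqrt\rho+\xi}{\sqrt\lambda} \leq \frac{2\xi}{\sqrt\lambda},
\end{align*}
where the first step uses Part 1 of Lemma~\ref{lem:sparse}, the second step uses Lemma~\ref{lem:reg} and Part 2 of Lemma~\ref{lem:lip}, and the third step uses $\sqrt\rho=o(\xi)$. By Part 3 of Lemma~\ref{lem:lip}, this candidate is an $(\epsilon/2)$-minimizer. It therefore suffices to estimate every $L_{\tot}(x^{(a)})$ to within $\epsilon/4$, and to form only the candidate with the least estimate.

{\bf Step 2: The estimates.} Since $d \leq n$, we can compute $K := A_1H^{-1}A_1^\top$ in time $n^{\omega+o(1)}$. We also compute $A_2{\bf 1}_n$ in time $O(nm)$. Then $A_1x^{(a)}=-Ka$, and $L_{\reg}(x^{(a)})=\frac12a^\top Ka$ takes $O(j^2)$ time.

Let $\tau := c_1\epsilon$ for a small constant $c_1$. Obtain $\wt{K}$ from $K$ by zeroing all entries of absolute value at most $\tau$. Lemma~\ref{lem:reg} gives $\|K\| \leq 1/\lambda$, so each column of $\wt{K}$ has at most $(\lambda\tau)^{-2} \leq n^{o(1)}$ nonzero entries. Hence $z := -\wt{K}a$ has at most $n^{o(1)}$ nonzero entries, and
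\begin{align*}
A_2\sm(z)=\frac{A_2{\bf 1}_n+\sum_{i : z_i\neq0}(e^{z_i}-1)A_2e_i}{n+\sum_{i : z_i\neq0}(e^{z_i}-1)}
\end{align*}
can be computed in time $n^{o(1)}m$. We estimate $L(x^{(a)})$ by $\frac12\|h(A_2\sm(z))-b\|_2^2$.

Finally, $\|z-A_1x^{(a)}\|_\infty \leq \tau\|a\|_1 \leq 2Gj\tau$. By Part 1 of Fact~\ref{fac:softmax} and Eq.~\eqref{eq:column}, the vector $h(A_2\sm(z))-b$ is within distance $2GjRL_h\tau$ of $c(x^{(a)})$. Since $\|c(x^{(a)})\|_2 \leq R+R_h$, the error of the estimate is at most $\epsilon/4$ when $c_1$ is small enough.
\end{proof}

\begin{thebibliography}{LSWY23}

\bibitem[AS23]{as23}
Josh Alman and Zhao Song. Fast attention requires bounded entries. In \emph{NeurIPS}, 2023.

\bibitem[CLPR25]{clpr25}
Shi Chen, Zhengjiang Lin, Yury Polyanskiy, and Philippe Rigollet. Critical attention scaling in long-context transformers. arXiv:2510.05554, 2025.

\bibitem[CW13]{cw13}
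Kenneth L. Clarkson and David P. Woodruff. Low rank approximation and regression in input sparsity time. In \emph{STOC}, 2013.

\bibitem[DLS23]{dls23}
Yichuan Deng, Zhihang Li, and Zhao Song. Attention scheme inspired softmax regression. arXiv:2304.10411, 2023.

\bibitem[DSW22]{dsw22}
Yichuan Deng, Zhao Song, and Omri Weinstein. Discrepancy minimization in input-sparsity time. arXiv:2210.12468, 2022.

\bibitem[DSX23]{dsx23}
Yichuan Deng, Zhao Song, and Shenghao Xie. Convergence of two-layer regression with nonlinear units. arXiv:2308.08358, 2023.

\bibitem[GHS+25]{ghs+25}
Shreya Gupta, Boyang Huang, Barna Saha, Yinzhan Xu, and Christopher Ye. Subquadratic algorithms and hardness for attention with any temperature. arXiv:2505.14840, 2025.

\bibitem[GSB26]{gsb26}
Gautam Goel, Mahdi Soltanolkotabi, and Peter Bartlett. Training dynamics of softmax self-attention: Fast global convergence via preconditioning. arXiv:2603.01514, 2026.

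\bibitem[LSWY23]{lswy23}
Zhihang Li, Zhao Song, Zifan Wang, and Junze Yin. Local convergence of approximate Newton method for two layer nonlinear regression. arXiv:2311.15390, 2023.

\bibitem[NY83]{ny83}
Arkadi S. Nemirovski and David B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem[RT08]{rt08}
Vladimir Rokhlin and Mark Tygert. A fast randomized algorithm for overdetermined linear least-squares regression. \emph{Proceedings of the National Academy of Sciences}, 105(36):13212--13217, 2008.

\bibitem[SXYY26]{sxyy26}
Barna Saha, Yinzhan Xu, Christopher Ye, and Hantao Yu. On the computational hardness of transformers. arXiv:2603.11332, 2026.

\bibitem[Vas18]{vw18}
Virginia Vassilevska Williams. On some fine-grained questions in algorithms and complexity. In \emph{Proceedings of the ICM}, 2018.

\bibitem[Vav92]{v92}
Stephen A. Vavasis. Approximation algorithms for indefinite quadratic programming. \emph{Mathematical Programming}, 57:279--311, 1992.

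\bibitem[VPBP24]{vpbp24}
Petar Veli\v{c}kovi\'c, Christos Perivolaropoulos, Federico Barbero, and Razvan Pascanu. Softmax is not enough (for sharp size generalisation). arXiv:2410.01104, 2024.

\bibitem[VSP+17]{vsp+17}
Ashish Vaswani, Noam Shazeer, Niki Parmar, Jakob Uszkoreit, Llion Jones, Aidan N. Gomez, {\L}ukasz Kaiser, and Illia Polosukhin. Attention is all you need. In \emph{NeurIPS}, 2017.

\bibitem[Wil05]{w05}
Ryan Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. \emph{Theoretical Computer Science}, 348(2--3):357--365, 2005.

\end{thebibliography}

\end{document}
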